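\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Past}{Past}
\DeclareMathOperator{\Fut}{Fut}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\xB}{\mathcal{B}}
\newcommand{\xG}{\mathcal{G}}
\newcommand{\xH}{\mathcal{H}}
\newcommand{\xL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{Retraining at Random Times on a Temporally-Biased Sample\\ Learns Every Littlestone Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to keep a model current is to maintain a time-biased sample of a data stream and rerun an unmodified static learner on it. We determine when this works for binary classification, assuming only that the stream is fixed in advance. Our scheme (H-TBS) samples data of age $\alpha$ with weight $1/(1+\alpha)$, and retrains at random times chosen so that the age of the deployed model obeys the same law. If the model class has Littlestone dimension $d$, then, with a sample of $O(\log^2T)$ items, every empirical risk minimizer has expected average regret $O(d\log(2d)/\log T)$ over $T$ batches. Any other learner with outputs in the class pays, in addition, only its worst-case excess risk on i.i.d.\ data. Among schemes whose sampling and retraining decisions ignore the data, and which must work for every empirical risk minimizer, the order $1/\log T$ cannot be improved for any infinite class, and the worst-case dependence on $d$ is optimal up to the factor $\log(2d)$. If the dimension is infinite, then no scheme works. The main tool is a uniform version of Hilbert's inequality: on every stream, the harmonically weighted past and future errors of all models in the class differ, on average over time, by an amount that does not grow with $T$.
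\end{abstract}

\section{Introduction}\label{sec:intro}

Models are trained on the past and used on the future, and in a data stream the two need not resemble each other. Hentschel, Haas, and Tian~\cite{HHT} advocate a remedy that leaves the learning algorithm untouched. The system keeps a small sample in which the weight of an item is a function $f$ of its age, and from time to time hands this sample to an ordinary static learner. They show how to maintain such samples and give experimental evidence that the resulting models are robust. They give no accuracy guarantee, leave the choice of $f$ open, and treat the choice of retraining times as a separate problem.

\textbf{The question:} For which model classes can this approach be trusted on an \emph{arbitrary} stream, and how accurate can it be? The stream is fixed in advance, but is subject to no stochastic model and no bound on drift. Sampling and retraining decisions may not depend on the data, and the single model that the learner returns is deployed unchanged. We measure success by the regret, i.e., the average error in excess of that of the best model in hindsight.

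Vanishing regret is impossible for any online algorithm unless the class has finite Littlestone dimension~\cite{Littlestone,BPS}. One might expect retraining to need much more than this. Suppose that each model labels a single point positive, and that the stream consists of distinct negative points. A learner can then fit all past data perfectly and still be wrong about the next item, every time. We show that finite Littlestone dimension is nevertheless sufficient.

\textbf{H-TBS:} Harmonic Time-Biased Sampling (H-TBS) uses the decay function $f(\alpha)=1/(1+\alpha)$, which gives equal weight to all time scales. It uses this function twice. The training data is a time-biased sample of the stream, and the deployed model is a time-biased sample, of size one, from the models that could have been trained so far. For a class of Littlestone dimension $d$, a sample of size $n$, and any learner with outputs in the class, the expected regret over $T$ batches is at most
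\[
\eta(n)+O\Bigl(\frac{d\ln(2d)}{\ln T}\Bigr),
\]
where $\eta(n)$ is the learner's worst-case excess risk on $n$ i.i.d.\ examples (Theorem~\ref{th:regret}). The result extends to benchmarks that change over time.

\textbf{Past and future:} The guarantee comes from a deterministic inequality (Theorem~\ref{th:hilbert}). At each time, compute the harmonically weighted error rate of a model on the past and on the future, and take the largest difference over all models in the class. On every stream, this largest difference averages $O(d\ln(2d)/\ln T)$. The inequality thus plays the role for individual streams that uniform convergence plays for i.i.d.\ data. Known martingale bounds for Littlestone classes would give only $O(\sqrt{d/\ln T})$. The optimal order requires a new covering lemma whose bound is independent of the number of time scales.

\textbf{Optimality:} The rate is slow, but it is the true cost of using an arbitrary empirical risk minimizer in this way. For every infinite class and every scheme that ignores the data, even one with unlimited memory, some empirical risk minimizer has regret at least $1/(1+\lceil\log_2T\rceil)$ on some stream. For a certain class of dimension at most $d$, the lower bound rises to $d/(d+\lceil\log_2T\rceil)$ (Theorem~\ref{th:lower}). Both ingredients of H-TBS matter (Proposition~\ref{prop:both}). The past--future inequality fails for exponential decay, for sliding windows, and for polynomial decay with any exponent other than 1. If our sampler is combined with a fixed retraining period, then every decay function has constant worst-case regret on a class of dimension at most 2.

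\textbf{Prior work:} The closest guarantees for retraining require a finite class~\cite{LiTewari} or assumptions on the stream~\cite{BRS,BrockNagler}. Online learners that call a static learner as a subroutine handle all Littlestone classes, with better rates, but they construct its training sets adaptively and combine many of its outputs~\cite{Assos,KS,AHR}. Predicting over a random time scale is an idea of Drucker~\cite{Drucker}, developed for finite classes by Qiao and Valiant~\cite{QV19,QV21}. Section~\ref{sec:related} gives more detail.

\textbf{Organization:} Section~\ref{sec:background} fixes the setting. Section~\ref{sec:htbs} presents H-TBS and its guarantees, and Section~\ref{sec:limits} gives the lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions. Proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

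Throughout, $C$ denotes an absolute constant whose value may change between occurrences, and all constants hidden by $O(\cdot)$ are absolute.

\textbf{Streams and regret:} A \emph{model class} $\xH$ is a set of $\{0,1\}$-valued functions on some domain, and an \emph{item} is a point of the domain together with a binary label. A \emph{stream} is a sequence $\xB_1,\ldots,\xB_T$ of nonempty finite batches of items, where $T\ge2$. It does not depend on the random choices of the algorithm. Let $e_t(h)$ be the fraction of $\xB_t$ that $h$ misclassifies, and set $e_t=0$ for $t\notin[1,T]$. If the model $\hat h_t$ is in service when $\xB_t$ arrives, then
\[
\Err=\frac1T\sum_{t=1}^T\E[e_t(\hat h_t)]
\qquad\text{and}\qquad
\Reg=\Err-\min_{h\in\xH}\frac1T\sum_{t=1}^Te_t(h).
\]

\textbf{Static learners:} A \emph{learner} $\xL$ maps each finite sequence of items, possibly empty, to a model in $\xH$. Its \emph{excess risk} $\eta(n)$ is the least number with the following property: for every finitely supported distribution $Q$, if $S$ consists of $n$ i.i.d.\ draws from $Q$, then the expected error of $\xL(S)$ under $Q$ is within $\eta(n)$ of the smallest error in $\xH$. An \emph{empirical risk minimizer} (ERM) returns a model with the fewest mistakes on $S$, breaking ties in any way. If $\xH$ has VC dimension $v$, then every ERM has $\eta(n)\le C\sqrt{v/n}$~\cite{SSBD}.

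\textbf{Littlestone dimension:} A \emph{decision tree} queries a binary function at one point in each internal node and branches on the answer. The \emph{Littlestone dimension} of a class $V$ is the supremum of the depths of complete decision trees in which every leaf is reached by some member of $V$. We use three standard facts~\cite{Littlestone}. The dimension is at least the VC dimension. It is at most the mistake bound of any deterministic online algorithm on sequences labeled by a member of $V$. Finally, if it is finite, then $V$ has a \emph{center} $\sigma_V$: a binary function such that, for every point $z$, the subclass $\{g\in V:g(z)\ne\sigma_V(z)\}$ is empty or has smaller dimension than $V$.

\textbf{Decay functions:} A \emph{decay function} is a nonincreasing map $f:\{0,1,\ldots\}\to[0,1]$ with $f(0)=1$. Set $F_k=\sum_{\alpha<k}f(\alpha)$ and
\[
\Past_s(h)=\sum_{\alpha\ge0}f(\alpha)\,e_{s-\alpha}(h),
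\qquad
\Fut_s(h)=\sum_{\alpha\ge0}f(\alpha)\,e_{s+1+\alpha}(h).
\]
\emph{Harmonic decay with cutoff} $A\in\{2,3,\ldots,\infty\}$ is given by $f(\alpha)=1/(1+\alpha)$ for $\alpha<A$ and $f(\alpha)=0$ otherwise. We write $A_T=\min(A,T)$, so that $F_T\ge\ln A_T$.

\section{Harmonic TBS}\label{sec:htbs}

\subsection{The Algorithm}

Algorithm~\ref{alg:htbs} maintains $n$ data slots and one model slot. Each slot carries a time stamp, and all slots follow the same replacement rule, independently of one another. The algorithm makes sense for any decay function; H-TBS is the case of harmonic decay. The first batch is served by $\xL(\emptyset)$.

\begin{algorithm}[ht]
\caption{Time-biased sampling of data and models}\label{alg:htbs}
$f$: decay function; $n$: sample size; $\xL$: static learner\;
\For{$k\gets1,2,\ldots$}{
  \ForEach{slot, with the model slot last}{
    if $k>1$ and the slot has stamp $i$, keep it with probability $\dfrac{f(k-i)\,F_{k-1}}{f(k-1-i)\,F_k}$\;\label{ln:keep}
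    \If{the slot was not kept}{
      set its stamp to $k$\;
      \lIf{it is a data slot}{fill it with a uniform random item of $\xB_k$}
      \lElse{fill it with $\xL(S_k)$, where $S_k$ is the content of the data slots}
    }
  }
  serve $\xB_{k+1}$ with the model in the model slot\;
}
\end{algorithm}

After step $k$, each slot satisfies
\begin{equation}\label{eq:stamp}
\Pr[\text{stamp}=i]=f(k-i)/F_k,\qquad 1\le i\le k.
\end{equation}
For $i<k$ this follows by induction from line~\ref{ln:keep}, and the remaining probability goes to $i=k$. Hence $S_k$ consists of $n$ i.i.d.\ draws from a distribution under which a model $h$ has error $\Past_k(h)/F_k$. When the batches have equal sizes, this is a with-replacement version of the inclusion criterion of~\cite{HHT}.

Write $h_s=\xL(S_s)$, whether or not this model is ever computed. By~\eqref{eq:stamp}, batch $s-\alpha$ has weight $f(\alpha)$ in the training of $h_s$, and $h_s$ has the same weight in the serving of batch $s+1+\alpha$. Apart from normalization, the algorithm therefore trains on $\Past_s$ and is tested on $\Fut_s$.

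\subsection{Accuracy Properties}

Each of $\Past_s$ and $\Fut_s$ can be as large as about $\ln A_T$. Our first result shows that their difference is typically bounded, simultaneously for all models.

\begin{theorem}\label{th:hilbert}
Let $\xH$ have Littlestone dimension at most $d$, where $1\le d<\infty$, and let $f$ be harmonic with any cutoff. Then, for every stream,
\[
\frac1T\sum_{s=1}^T\ \max_{h\in\xH}\bigl|\Fut_s(h)-\Past_s(h)\bigr|\le Cd\ln(2d).
\]
\end{theorem}

For a single model, $\Fut_s-\Past_s$ is a discrete Hilbert transform of the error sequence, and a bound of this kind follows from Hilbert's inequality~\cite{HLP}. The difficulty is that the maximizing model may be different at every time and may depend on the whole stream.

The proof has three steps. We first write the transform as an average of martingales that take one step per time scale. We then approximate each model, at all scales at once, by a predictor that changes at most $d$ times. Finally, we chain over the accuracy of the approximation. The second step is the delicate one, because naming the scales at which a predictor changes would cost a factor that grows with $T$. We show that, in expectation, only a bounded number of scales need to be considered. Otherwise one could identify too many models by binary search, contradicting the bound on the dimension.

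The next result gives the consequences for learning. We write $\ln^+x=\max(0,\ln x)$.

\begin{theorem}\label{th:regret}
Let $\xH$ have Littlestone dimension at most $d$, where $1\le d<\infty$. Run H-TBS with cutoff $A$, sample size $n$, and any learner with outputs in $\xH$. Then, for every stream,
\begin{enumerate}
\item[(i)] $\displaystyle\Bigl|\Err-\frac1T\sum_{s=1}^T\frac{\E[\Past_s(h_s)]}{F_s}\Bigr|\le\frac{Cd\ln(2d)}{\ln A_T}$;
\item[(ii)] for every sequence $u_1,\ldots,u_T\in\xH$ that consists of $r$ constant segments,
\[
\Err\le\frac1T\sum_{t=1}^Te_t(u_t)+\eta(n)+\frac{Cd\ln(2d)+\ln^+(rA_T/T)}{\ln A_T};
\]
\item[(iii)] if $A=\infty$, $n\ge\ln^2T$, and the learner is an ERM, then $\Reg\le Cd\ln(2d)/\ln T$.
\end{enumerate}
\end{theorem}

Assertion~(i) does not require the learner to be good. It says that, on average, error under the training distribution predicts error in service. Assertion~(ii) covers changing concepts. For example, with $A=\lceil\sqrt T\rceil$, the rate in~(iii) holds against benchmarks that change $\sqrt T$ times. The sampler and the schedule never use $\xH$ or $d$, and for $A=\infty$ and fixed $n$ they do not use $T$.

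The first step of the proof does not need binary losses. Suppose that $h$ has loss $g_h(z)\in[0,1]$ on item $z$, and define $e_t$ and $\eta$ using this loss. Let
\[
M_m=\sup\ \E\Bigl[\sup_{h\in\xH}\Bigl|\sum_{j=1}^m\bigl(g_h(Z_j)-\E[g_h(Z_j)\mid\mathcal F_{j-1}]\bigr)\Bigr|\Bigr],
\]
where the outer supremum is over all filtrations on finite probability spaces and all adapted sequences of items $Z_j$.

\begin{proposition}\label{prop:general}
For any loss with values in $[0,1]$, Theorem~\ref{th:hilbert} and assertions~(i) and~(ii) of Theorem~\ref{th:regret} hold without the assumption on the dimension, with $d\ln(2d)$ replaced by $1+M_m$, where $m=\lceil\log_3A_T\rceil$, and with the maximum read as a supremum.
\end{proposition}

The condition $M_m=o(m)$ is the uniform martingale law of large numbers studied in~\cite{RST}. Whenever it holds, H-TBS with $A=\infty$ has regret at most $\eta(n)+o(1)$.

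\section{Limits of Retraining}\label{sec:limits}

In this section each batch contains one item. An \emph{oblivious scheme} chooses, for each $t$, a random finite sequence $I_t$ of indices smaller than $t$, independently of the stream. It serves item $t$ with the model obtained by applying the learner to the items indexed by $I_t$. This definition allows unlimited memory. It includes H-TBS, as well as sliding windows and the samplers of~\cite{HHT} under any retraining schedule that ignores the data. Let $\Reg_T^*(\xH)$ be the infimum, over oblivious schemes, of the supremum of $\Reg$ over all ERMs and all streams of length $T$.

\begin{theorem}\label{th:lower}
Let $T\ge2$.
\begin{enumerate}
\item[(i)] If $\xH$ is infinite and has Littlestone dimension $d<\infty$, then
\[
\frac1{1+\lceil\log_2T\rceil}\le\Reg^*_T(\xH)\le\frac{Cd\ln(2d)}{\ln T}.
\]
\item[(ii)] For each $d\ge1$ there is a class of Littlestone dimension at most $d$ with $\Reg^*_T(\xH)\ge d/(d+\lceil\log_2T\rceil)$.
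\item[(iii)] If $\xH$ has infinite Littlestone dimension, then $\Reg_T^*(\xH)\ge1/2$.
\end{enumerate}
The lower bounds use only streams that some model in $\xH$ labels perfectly.
\end{theorem}

Thus an infinite class admits exactly two possibilities: the optimal regret is of order $1/\log T$, or it does not vanish. Assertion~(iii) is the classical obstruction to online learning~\cite{Littlestone,BPS}. The restriction to infinite classes in~(i) is natural, since polynomial rates are known for finite ones~\cite{LiTewari}.

We next examine the two design choices in H-TBS.

\begin{proposition}\label{prop:both}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\xH$ be infinite, let $f$ be any decay function, and let $1\le b\le T/4$ be an integer. On some stream,
\[
\frac1T\sum_{s=1}^T\max_{h\in\xH}|\Fut_s(h)-\Past_s(h)|\ge\tfrac12\,b\,f(2b-2).
\]
\item[(ii)] There is a class of Littlestone dimension at most 2 with the following property. Let the data slots follow Algorithm~\ref{alg:htbs} with any $f$ and $n$, and retrain exactly after steps $\Delta,2\Delta,\ldots$, for any integer $\Delta\ge1$. Then, for every $T$, some ERM has $\Reg\ge1/384$ on some stream.
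\end{enumerate}
\end{proposition}

To interpret~(i), divide by the total weight $F_T$. The resulting gap can be $O(1/\log T)$ only if $f(\alpha)/F_T=O\bigl(1/((1+\alpha)\log T)\bigr)$ for all $\alpha<T$. It stays bounded away from zero for exponential decay at any rate, for a sliding window of any length, and for $f(\alpha)=(1+\alpha)^{-p}$ with any fixed $p\ge0$ other than 1. Assertion~(ii) shows that, for this sampler, no choice of decay function compensates for a fixed retraining period.

\section{Related Work}\label{sec:related}

\textbf{Time decay and retraining:} Aggarwal~\cite{Aggarwal} and Hentschel et al.~\cite{HHT} study the maintenance of time-biased samples. The general algorithms in~\cite{HHT} assume that $f$ is summable, which excludes harmonic decay without a cutoff. Statistical analyses of weighted risk minimization, such as~\cite{BrockNagler}, contain a drift term that can be constant on an arbitrary stream. Li and Tewari~\cite{LiTewari} prove that best responding to a Bernoulli sample of the past has vanishing regret, with a bound that is polynomial in the number of models. Schneider and Vodrahalli~\cite{SV} show that standard online algorithms fail when run on a sliding window. Under smoothness assumptions on the data, ERM succeeds in the well-specified case~\cite{BRS}, and oracle-efficient algorithms succeed in the agnostic case~\cite{VBRS}.

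\textbf{Online learning from static learners:} Assos et al.~\cite{Assos} learn Littlestone classes with an ERM oracle; see also~\cite{KS,AHR}. Foster et al.~\cite{FHQR} convert sequences of offline estimates into online estimates by further processing. These methods are not oblivious schemes in our sense, so Theorem~\ref{th:lower} does not limit them. The point of our result is that neither adaptive training sets nor aggregation is needed for learnability.

\textbf{Selective prediction:} Drucker~\cite{Drucker} showed that the average of an arbitrary bit sequence over a future window can be forecast if the forecaster chooses the window at random. Qiao and Valiant~\cite{QV19,QV21} found the optimal squared error, $\Theta(1/\log T)$, and treated finite model classes. Their benchmark is the best model on the chosen window, so their bounds are not directly comparable to ours. In H-TBS the learner does not know how long its model will serve. Errors at different scales can therefore cancel, and Theorem~\ref{th:hilbert} quantifies this cancellation.

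\textbf{Uniform laws and techniques:} Littlestone dimension governs uniform martingale laws~\cite{RST} and the ability of a uniform sample to represent an adaptively chosen past~\cite{ABDMNY}. Theorem~\ref{th:hilbert} instead compares the past with the future. Our proof borrows several ideas. Averaging over random grids to obtain the Hilbert kernel is due to Petermichl~\cite{Petermichl}. Covering a class by predictors that change $d$ times is due to Ben-David et al.~\cite{BPS}, and chaining over sequential covers appears in~\cite{RST,ABDMNY}. The weight in Lemma~\ref{lem:weight} is a discounted form of the leaf count in~\cite{Bhaskar}, and our use of binary search extends the standard argument that many thresholds force a large Littlestone dimension.

\section{Conclusion}\label{sec:concl}

For binary classification on streams fixed in advance, oblivious retraining of an unmodified ERM can achieve vanishing regret exactly when some online algorithm can. It suffices to give both the data and the deployed model a harmonic age distribution. For every infinite class of finite Littlestone dimension, this attains the best order in $T$ available to an oblivious scheme that must work for every ERM.

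We do not know whether the factor $\ln(2d)$ can be removed. Our analysis does not cover streams that react to the deployed model. The lower bounds for Littlestone classes rely on unfavorable tie-breaking, and it would be useful to identify natural conditions on the learner under which retraining has a polynomial rate.

\appendix
\section{Proofs}\label{sec:proofs}

We begin with four lemmas. Let $Z$ be the finite set of items in the stream, and let $\xG$ be the class of loss functions $g_h$ restricted to $Z$. For classification, $g_h(x,y)=1[h(x)\ne y]$. In this case $\xG$ is finite and has Littlestone dimension at most $d$, because querying $g_h$ at $(x,y)$ is equivalent to querying $h$ at $x$. We write $P(\phi)$ for the mean of $\phi$ under $P$.

An \emph{averaging tree} is a complete ternary tree of depth $m$ with a distribution $P_v$ on $Z$ at each node $v$, such that each internal distribution is the average of those at its children $v0,v1,v2$. Let $v_0,\ldots,v_m$ be a uniform random path from the root, and write $P_j=P_{v_j}$. Then $P_j(\phi)$ is a martingale for each fixed $\phi$. If $v_{j+1}=v_ji$, set
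\[
D_j(\phi)=P_{v_j(i+1)}(\phi)-P_{v_j(i-1)}(\phi),
\]
with child indices taken modulo 3. A sequence of functions $\phi=(\phi_j)_{0\le j<m}$ is \emph{adapted} if $\phi_j$ is determined by $v_j$. For such a sequence let $\Sigma(\phi)=\sum_{j<m}D_j(\phi_j)$. We identify a single function with a constant sequence.

\begin{lemma}\label{lem:transfer}
Let the losses lie in $[0,1]$, let $f$ be harmonic with cutoff $A$, and let $m=\lceil\log_3A_T\rceil$. Suppose that $\E[\sup_{g\in\xG}|\Sigma(g)|]\le\Gamma$ for every averaging tree of depth $m$. Then
\[
\sum_{s=1}^T\sup_h|\Fut_s(h)-\Past_s(h)|\le C(1+\Gamma)T.
\]
\end{lemma}

\begin{proof}
Replacing $A$ by $A_T$ changes nothing, so assume that $A\le T$. Pad the stream on both sides with copies of $\xB_1$. This changes the left side by at most $2\sum_{\alpha<A}(\alpha+1)f(\alpha)\le2T$. Let $Q_t$ be the empirical distribution of batch $t$, and set $\tilde g(x)=Q_{\lceil x\rceil}(g)$ for real $x$.

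Fix $x\in(s-1,s]$. For $1\le a\le A$, the difference $\Fut_s-\Past_s$ gives weight $1/a$ to batch $s+a$ and weight $-1/a$ to batch $s+1-a$. These batches occupy unit intervals within distance 2 of $x+a$ and $x-a$, respectively. Since $\sum_a a^{-2}<\infty$,
\begin{equation}\label{eq:cont}
\Fut_s(h)-\Past_s(h)=\int_{1\le|u|\le A}\frac{\tilde g_h(x+u)}{u}\,du+O(1).
\end{equation}

Choose $\rho\in[1,3)$ with density $1/(\rho\ln3)$. Partition the line into intervals of length $\rho3^m$, with a uniform random shift, and trisect each interval recursively $m$ times. Assign to every resulting interval $I$ the distribution $|I|^{-1}\int_IQ_{\lceil y\rceil}\,dy$. Each top-level interval is then an averaging tree. Let $\Sigma_x(g)$ be the value of $\Sigma(g)$ on the path that contains $x$.

Consider the step of this path at which the children have length $\ell$. As $x$ lies in the first, second, or third child, the cyclic successor of that child is displaced by $\ell$, $\ell$, or $-2\ell$, and its cyclic predecessor by $2\ell$, $-\ell$, or $-\ell$. Averaged over the shift, this step therefore contributes $\int\ell^{-1}\psi(u/\ell)\tilde g(x+u)\,du$. Here $\psi$ is odd, and for $y\ge0$,
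\[
\psi(y)=\tfrac23\bigl(1-|y-1|\bigr)^+-\tfrac13\bigl(1-|y-2|\bigr)^+.
\]
Summing over $\ell=\rho,3\rho,\ldots,3^{m-1}\rho$ and averaging over $\rho$ amounts to integrating over $[1,3^m]$ against $d\ell/(\ell\ln3)$. Hence
\[
3\ln3\cdot\E[\Sigma_x(g)]=\int K(u)\tilde g(x+u)\,du,
\qquad
K(u)=\frac3u\int_{u/3^m}^{u}\psi(y)\,dy\quad(u>0),
\]
where $K$ is odd.

Now $|\psi|\le1$, $\psi$ vanishes beyond 3, and $\int_0^\infty\psi=1/3$. Thus $|K|\le3$ on $(0,3)$, $|K(u)-1/u|\le3^{1-m}$ on $[3,3^m]$, $|K(u)|\le9/u$ on $[3^m,3^{m+1}]$, and $K=0$ further out. Since $A\le3^m\le3A$, the kernel $K$ is within $O(1)$ in $L^1$ of the kernel in~\eqref{eq:cont}. It follows that
\[
\sup_h|\Fut_s(h)-\Past_s(h)|\le3\ln3\cdot\E\bigl[\sup_g|\Sigma_x(g)|\bigr]+O(1).
\]
Integrate over $x\in(0,T]$. For each grid, the top-level intervals that meet $(0,T]$ have total length at most $T+18A\le19T$, and on each of them the mean of $\sup_g|\Sigma_x(g)|$ is at most $\Gamma$.
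\end{proof}

The next lemma shows that a sequence that changes rarely has a small transform, however deep the tree is.

\begin{lemma}\label{lem:mgf}
Let $\phi$ be an adapted sequence of real functions that changes at most $r$ times on every path, with $P_j(|\phi_j|)\le\delta$ for all $j$. Then $\E[\exp(|\Sigma(\phi)|/(42\delta))]\le2e^{(r+1)/16}$.
\end{lemma}

\begin{proof}
Rescale so that $\delta=1/3$. The mean of $\phi_j$ at each child of $v_j$ then lies in $[-1,1]$. Set $X_j=P_j(\phi_j)$ and $X_j'=P_{j+1}(\phi_j)$, and let
\[
Y_j=\frac{D_j(\phi_j)}{14}-\frac{X_j'^2-X_j^2}{16}.
\]
Condition on $v_j$, and let $\nu$ be the variance of $X'_j$, whose mean is $X_j$. Then $D_j(\phi_j)$ has mean 0 and second moment $3\nu$, and $|X_j'^2-X_j^2|\le2|X_j'-X_j|$. Hence $|Y_j|\le1$, $\E[Y_j]=-\nu/16$, and
\[
\E[Y_j^2]\le\frac{6\nu}{196}+\frac{8\nu}{256}\le\frac{\nu}{16}.
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E[e^{Y_j}\mid v_j]\le1$, and so $\E[\exp(\sum_jY_j)]\le1$.

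On each of the at most $r+1$ runs on which $\phi_j$ is constant, the terms $X_j'^2-X_j^2$ telescope to at most 1. Thus $\Sigma(\phi)/14\le\sum_jY_j+(r+1)/16$. Apply the resulting bound to $\phi$ and to $-\phi$.
\end{proof}

We also need a substitute for the cardinality of a class.

\begin{lemma}\label{lem:weight}
Let $\xG$ be binary with Littlestone dimension at most $d$, and let $L\ge1$ be an integer. There is a monotone function $w$ on the subsets of $\xG$, with $w(\emptyset)=0$, such that for every nonempty $V\subseteq\xG$:
\begin{enumerate}
\item[(i)] $1\le w(V)\le(2L)^d$;
\item[(ii)] if the leaves $y$ of a decision tree of depth at most $L$ partition $V$ into sets $V_y$, then $\sum_yw(V_y)\le2w(V)$; and
\item[(iii)] there is a measure $\mu_V$ on $V$ of total mass $w(V)$ with $\mu_V(U)\le w(U)$ for all $U\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1-1/(2L)$. Define $w(V)$ as the maximum, over finite decision trees, of $\sum_y\theta^{\mathrm{depth}(y)}$, summed over the leaves reached by members of $V$. The maximum exists because $Z$ is finite and repeated queries can be deleted without decreasing the sum.

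The trivial tree gives $w(V)\ge1$. For the upper bound in~(i), use induction on the depth of the tree. The root splits $V$ into two parts, one of which is empty or has dimension at most $d-1$. The sum is therefore at most $\theta\bigl((2L)^d+(2L)^{d-1}\bigr)\le(2L)^d$. For~(ii), attach an optimal tree for $V_y$ at each leaf $y$ and use $\theta^L\ge1/2$. For~(iii), take an optimal tree for $V$ and, for each reached leaf $y$, put mass $\theta^{\mathrm{depth}(y)}$ on one member that reaches it.
\end{proof}

A \emph{predictor} is an adapted sequence of binary functions that changes at most $d$ times on every path. The following covering lemma is the main step. Its bound does not involve $m$.

\begin{lemma}\label{lem:cover}
Let $\xG$ be binary with Littlestone dimension at most $d$, where $d\ge1$. Fix an averaging tree and $\eps\in(0,1]$. There are a countable family of predictors $\pi^\omega$ and positive constants $p(\omega)$ with $\sum_\omega p(\omega)\le1$ such that the following holds. On every path, each $g\in\xG$ has an index $\omega(g)$, depending on the path, for which $P_j\bigl(|g-\pi_j^{\omega(g)}|\bigr)\le\eps$ for all $j<m$. Moreover,
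\[
\E\Bigl[\max_{g\in\xG}\ln\frac1{p(\omega(g))}\Bigr]\le Cd\ln\frac{2d}{\eps}.
\]
\end{lemma}

\begin{proof}
\textit{Parameters:} For a large absolute constant $C_0$, set
\[
L=\lceil(C_0d/\eps)^5\rceil,\qquad
J=\lfloor d\log_2(2L)\rfloor+1,\qquad
\gamma=\frac{\eps}{2J}.
\]
For $0\le c\le J$, let $\lambda_c=\eps/2+c\gamma$ and $N_c=\lceil2^{c+4}/\gamma\rceil$. Also let $q=\lceil\log_2N_J\rceil$. Both $J$ and $q$ are $O(d\ln L)$, so $q\lceil8q/\gamma^2\rceil=O(d^4\eps^{-2}\ln^4L)$. We can therefore choose $C_0$ so that
\begin{equation}\label{eq:depth}
q\lceil8q/\gamma^2\rceil\le L.
\end{equation}
In particular, $J\le1/\gamma\le L$.

By the $\eps$-net theorem~\cite{HW}, for any distribution and any set system of VC dimension at most $d$, there are $O((d/\eps)\ln(2d/\eps))$ points that meet every set of probability greater than $\eps/2$. We take $C_0$ large enough that $L$ points suffice. Let $w$ be given by Lemma~\ref{lem:weight}, so that $w(\xG)<2^J$.

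\medskip
\textit{Construction:} As the path unfolds, we grow a family tree of \emph{groups}. A group is born with a nonempty class $V\subseteq\xG$ and the center $\sigma=\sigma_V$. It maintains a set $R$ of remaining members, initially $V$. The first group has $V=\xG$ and is born at time 0. For a member $g$, call $P_j(|g-\sigma|)$ its \emph{error} at time $j$.

At each time $j$, including the time of its birth, a group checks whether some member of $R$ has error greater than $\eps=\lambda_J$. If so, it \emph{splits}, as follows.
\begin{enumerate}
\item Let $R_c$ be the set of members of $R$ with error greater than $\lambda_c$. The \emph{type} of the split is the least $c\in\{1,\ldots,J\}$ with $w(R_c)>2^{-c}w(V)$. It exists because $w(R_J)\ge1>2^{-J}w(V)$.
\item Remove $R_{c-1}$ from $R$.
\item Choose $z_1,\ldots,z_L$ such that every member of $R_{c-1}$ disagrees with $\sigma$ at one of these points. This is possible because $\lambda_{c-1}\ge\eps/2$ and the sets $\{g\ne\sigma\}$ have VC dimension at most $d$. Each nonempty class $\{g\in R_{c-1}:g(z_l)\ne\sigma(z_l)\}$ becomes a child group, born at time $j$.
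\end{enumerate}
All choices are made by fixed rules, so the state at time $j$ is determined by $v_j$. A child has smaller Littlestone dimension than its parent, so there are at most $d$ generations after the first group. A child $V'$ created by a split of type $c$ satisfies
\begin{equation}\label{eq:drop}
w(V')\le w(R_{c-1})\le2^{1-c}w(V).
\end{equation}
This follows from the minimality of $c$ when $c>1$, and from monotonicity when $c=1$.

\medskip
\textit{The number of splits:} Fix a group and a type $c$, and let $\kappa$ be the number of splits of type $c$ that the group makes. We claim that, conditionally on the path up to its birth,
\begin{equation}\label{eq:tail}
\Pr[\kappa\ge kN_c]\le2^{-k},\qquad k=1,2,\ldots.
\end{equation}

Let $\tau_1<\cdots<\tau_K$ be the times of the first $K=\min(\kappa,N_c)$ such splits, and let $U_i$ be the set $R_c$ at time $\tau_i$. These sets are disjoint. Let $U'_i$ consist of the members of $U_i$ whose error, measured against the same center $\sigma$, exceeds $\lambda_c-\gamma/2$ at all times from $\tau_i$ on.

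The error of a fixed $g\in U_i$ is a martingale with values in $[0,1]$, and it exceeds $\lambda_c$ at time $\tau_i$. Stop it when it first falls to $\lambda_c-\gamma/2$ or below. Optional stopping gives $\lambda_c\le\lambda_c-\gamma/2+\Pr[g\in U'_i]$, where the probability is conditional on the path up to $\tau_i$. Integrating against $\mu_{U_i}$ and summing over $i$, we obtain
\begin{equation}\label{eq:persist}
\E\Bigl[\sum_{i\le K}\mu_{U_i}(U'_i)\Bigr]\ge\frac\gamma2\,2^{-c}w(V)\E[K].
\end{equation}

We now bound the same sum on each fixed path. Let $g\in U'_i$. For $l<i$, its error at time $\tau_l$ is at most $\lambda_c-\gamma$, because $g$ was not removed at that time. For $l\ge i$, its error at time $\tau_l$ exceeds $\lambda_c-\gamma/2$. Thus $i$ can be found by binary search, using at most $q$ comparisons of an error with $\lambda_c-3\gamma/4$, each with margin at least $\gamma/4$. Carry out the comparison at $\tau_l$ by querying $g$ at $\lceil8q/\gamma^2\rceil$ independent points drawn from $P_{\tau_l}$. By Chebyshev's inequality, each comparison fails with probability at most $1/(2q)$.

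By~\eqref{eq:depth}, this procedure is a random decision tree of depth at most $L$. For every $i$ and every $g\in U_i'$, it outputs $i$ with probability at least $1/2$. Some deterministic tree is therefore correct on at least half of the mass $\sum_i\mu_{U_i}(U'_i)$. At a leaf $y$ with output $i$, the correctly treated functions form a subset of $U_i\cap V_y$, so their mass is at most $w(V_y)$ by Lemma~\ref{lem:weight}(iii). Lemma~\ref{lem:weight}(ii) now gives
\[
\sum_{i\le K}\mu_{U_i}(U'_i)\le2\sum_yw(V_y)\le4w(V).
\]

Together with~\eqref{eq:persist}, this yields $\E[K]\le2^{c+3}/\gamma\le N_c/2$, and so $\Pr[\kappa\ge N_c]\le1/2$. The same argument applies to the next $N_c$ splits of type $c$, conditionally on the path up to split number $kN_c$. This proves~\eqref{eq:tail}.

It follows that $\E[\kappa]\le2N_c$. Given its birth, a group thus has at most $\Lambda=2JN_JL$ children in expectation, and the expected total number of groups is at most $(d+1)\Lambda^d$. Let $\Xi$ be the maximum of 1 and the ratios $\kappa/N_c$ over all groups and types. By~\eqref{eq:tail} and a union bound,
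\[
\Pr[\Xi\ge k]\le(d+1)\Lambda^dJ\,2^{-k},\qquad k=2,3,\ldots.
\]
Since $\ln\Lambda=O(d\ln L)$, we have $\E[\Xi]=O(d^2\ln L)$. By Jensen's inequality,
\begin{equation}\label{eq:xi}
\E[\ln\Xi]=O(\ln L).
\end{equation}

\medskip
\textit{The predictors:} A triple $(c,i,l)$ names the child that corresponds to $z_l$ in the $i$th split of type $c$. An index $\omega$ is a sequence of at most $d$ such triples, and it names a potential line of descent from the first group. Let $\pi^\omega_j$ be the center of the last group in this line that has been born by the end of time $j$. Then $\pi^\omega$ is a predictor. Set
\[
p(\omega)=\frac1{d+1}\prod_{(c,i,l)\in\omega}\frac1{J\,L\,i(i+1)}.
\]
These numbers sum to 1.

Given $g$, start at the first group. Whenever $g$ is removed from its current group, pass to a child that contains it. Let $\omega(g)$ name the resulting line. At the end of each time $j$, the function $g$ is a remaining member of the last group born in this line, and so $P_j(|g-\pi_j^{\omega(g)}|)\le\eps$.

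By~\eqref{eq:drop} and Lemma~\ref{lem:weight}(i), the types along the line satisfy $\sum(c-1)\le J$. Each split number satisfies $i+1\le2\Xi N_c\le34\,\Xi\,2^c/\gamma$. Therefore, for every $g$,
\[
\ln\frac1{p(\omega(g))}\le\ln(d+1)+d\ln(JL)+2d\ln\frac{34\,\Xi}{\gamma}+2(J+d)\ln2 .
\]
By~\eqref{eq:xi}, the expectation of the right side is $O(d\ln L)=O(d\ln(2d/\eps))$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:hilbert}.}
By Lemma~\ref{lem:transfer}, it suffices to show that $\E[\max_g|\Sigma(g)|]\le Cd\ln(2d)$ for every averaging tree. For $k\ge1$, apply Lemma~\ref{lem:cover} with $\eps=2^{-k}$ to obtain predictors $\pi^{k,\omega}$, weights $p_k$, and indices $\omega_k(g)$. For $k=0$, use the single predictor 0 with weight 1, which has accuracy $\eps=1$.

For $k\ge1$ and a fixed pair $(\omega,\omega')$, let $\phi^{\omega,\omega'}_j=\pi_j^{k,\omega}-\pi_j^{k-1,\omega'}$ until the first $j$ at which the absolute value of this difference has $P_j$-mean greater than $3\cdot2^{-k}$. From that time on, let $\phi^{\omega,\omega'}_j=0$. This sequence is adapted and changes at most $2d+1$ times. By Lemma~\ref{lem:mgf}, the random variable
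\[
\Omega_k=\sum_{\omega,\omega'}p_k(\omega)\,p_{k-1}(\omega')\exp\Bigl(\frac{2^k\,|\Sigma(\phi^{\omega,\omega'})|}{126}\Bigr)
\]
has mean at most $2e^{(d+1)/8}$.

By the triangle inequality, the sequence for the pair $(\omega_k(g),\omega_{k-1}(g))$ is never cut off. Keeping only this term of $\Omega_k$ gives
\[
\bigl|\Sigma(\pi^{k,\omega_k(g)})-\Sigma(\pi^{k-1,\omega_{k-1}(g)})\bigr|
\le\frac{126}{2^k}\Bigl(\ln\Omega_k+\ln\frac1{p_k(\omega_k(g))}+\ln\frac1{p_{k-1}(\omega_{k-1}(g))}\Bigr).
\]
By Jensen's inequality and Lemma~\ref{lem:cover}, the expected maximum over $g$ of the left side is at most $C2^{-k}d\,(k+\ln(2d))$.

Finally, $|D_j(\phi)|\le3P_j(|\phi|)$, so $|\Sigma(g)-\Sigma(\pi^{k,\omega_k(g)})|\le3m2^{-k}\to0$ as $k\to\infty$. The differences therefore telescope to $\Sigma(g)$, and summing over $k\ge1$ completes the proof.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:regret}.}
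Write $F=F_T$, and note that
\begin{equation}\label{eq:boundary}
\sum_{k=0}^{T}(F-F_k)=\sum_{\alpha<T}(\alpha+1)f(\alpha)\le T.
\end{equation}
The stamp of the model slot is independent of the data slots. By~\eqref{eq:stamp}, the expected error on batch $k+1$ is thus
\[
\sum_{\alpha<k}\frac{f(\alpha)}{F_k}\,\E[e_{k+1}(h_{k-\alpha})],\qquad1\le k<T.
\]
Replacing $F_k$ by $F$ lowers this expression by at most $1-F_k/F$, and the error on the first batch is at most $1=1-F_0/F$. Summing over $k$ and using~\eqref{eq:boundary}, we obtain
\[
0\le T\Err-\frac1F\sum_{s=1}^T\E[\Fut_s(h_s)]\le\frac TF.
\]
In the same way, for any models $h'_1,\ldots,h'_T$,
\begin{equation}\label{eq:pastnorm}
0\le\sum_{s=1}^T\frac{\Past_s(h'_s)}{F_s}-\frac1F\sum_{s=1}^T\Past_s(h'_s)\le\frac TF.
\end{equation}
Assertion~(i) follows from these two bounds, Theorem~\ref{th:hilbert}, and $F\ge\ln A_T$.

For~(ii), the definition of $\eta$ gives $\E[\Past_s(h_s)]/F_s\le\Past_s(u_s)/F_s+\eta(n)$. If $s$ is the $j$th time in its segment, then
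\[
\Past_s(u_s)\le\sum_{\alpha<j}f(\alpha)\,e_{s-\alpha}(u_{s-\alpha})+(F-F_j),
\qquad F-F_j\le\ln^+(A_T/j).
\]
Summed over $s$, the first term is at most $F\sum_te_t(u_t)$. Summed over a segment of length $b$, the second term is at most
\[
\chi(b)=\int_0^b\ln^+(A_T/x)\,dx\le b\bigl(1+\ln^+(A_T/b)\bigr).
\]
Since $\chi$ is concave, the $r$ segments contribute at most $r\chi(T/r)\le T\bigl(1+\ln^+(rA_T/T)\bigr)$. Assertion~(ii) now follows from~(i) and from~\eqref{eq:pastnorm} with $h'_s=u_s$. For~(iii), take $r=1$ and use $\eta(n)\le C\sqrt{d/n}$.\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:general}.}
Given the path in an averaging tree, with $v_{j+1}=v_ji$, draw items $Z_j^\pm$ independently from $P_{v_j(i\pm1)}$. Conditionally on $v_j$ and all earlier draws, each of $Z_j^+$ and $Z_j^-$ has law $P_j$. Moreover, $\Sigma(g)$ is the conditional expectation, given the path, of
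\[
\sum_{j<m}\bigl(g(Z_j^+)-P_j(g)\bigr)-\sum_{j<m}\bigl(g(Z_j^-)-P_j(g)\bigr).
\]
Hence $\E[\sup_g|\Sigma(g)|]\le2M_m$, and Lemma~\ref{lem:transfer} gives the analogue of Theorem~\ref{th:hilbert}. The proofs of assertions~(i) and~(ii) of Theorem~\ref{th:regret} use only that theorem and the fact that losses lie in $[0,1]$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
The upper bound in~(i) is Theorem~\ref{th:regret}(iii). In the lower bounds we specify the learner only on the samples that can occur. It fits these perfectly, so it extends to an ERM.

Let $\xH$ be infinite, and set $V_0=\xH$. For $i=1,\ldots,T$, choose a point $x_i$ on which the members of $V_{i-1}$ disagree. Let $V_i$ be an infinite side of the resulting split, and choose $h^{(i)}$ from the other side. Label all points by some $h^*\in V_T$. Then
\begin{equation}\label{eq:eluder}
h^{(i)}\text{ is correct on }x_1,\ldots,x_{i-1}\text{ and wrong on }x_i .
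\end{equation}
(Such sequences are studied under the name of eluder dimension; see~\cite{Hanneke}.) The learner outputs $h^{(i+1)}$, where $i$ is the largest subscript of a point in its sample, and $i=0$ for the empty sample.

Let $m=\lceil\log_2T\rceil$. For $0\le j\le m$, let stream $j$ present the point $x_{\lceil t/2^j\rceil}$ at time $t$. Run the scheme on all of these streams with the same random choices. Fix $t$, let $y<t$ be the largest index in $I_t$ (or 0 if $I_t$ is empty), and set
\[
\delta_j=\lceil t/2^j\rceil-\lceil y/2^j\rceil .
\]
Then $\delta_0\ge1$, $\delta_m\le1$, and $\delta_{j+1}\le\delta_j\le2\delta_{j+1}+1$. So the first $j^*$ with $\delta_{j^*}\le1$ has $\delta_{j^*}=1$. By~\eqref{eq:eluder}, the deployed model errs at time $t$ on stream $j^*$. The $m+1$ streams thus produce at least $T$ mistakes in total, which proves~(i).

For~(ii), let the domain be the positive integers. Let $\xH$ consist of the indicators of the empty set and of the intervals $[i+1,i+2^d-1]$ for $i\ge0$. An online algorithm can predict 0 until its first mistake, after which at most $2^d-1$ models remain and majority vote makes at most $d-1$ further mistakes. The dimension is therefore at most $d$.

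Use the streams above with $x_i=i$ and all labels 0, and add $d-1$ copies of stream 0, numbered $-1,\ldots,-(d-1)$. The learner outputs the interval that begins just after its largest sample point, or at 1 if the sample is empty. It errs at time $t$ on stream $j\ge0$ whenever $1\le\delta_j\le2^d-1$. Since $1\le\delta_{j^*-i}\le2^{i+1}-1$ for $0\le i\le j^*$, it errs on the $d$ streams $j^*-d+1,\ldots,j^*$. Averaging over the $m+d$ streams proves~(ii).

For~(iii), take a complete decision tree of depth $T$ all of whose leaves are reached, and let the stream follow a uniform random path. Each label is a fair coin given the past and the current point, so the mean error is $1/2$. Some path therefore has $\Err\ge1/2$, and every path is labeled perfectly by some model.\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:both}.}
For~(i), use the points in~\eqref{eq:eluder} and present $x_{\lceil t/b\rceil}$ at time $t$. Let $s\le T-2b$ and $h=h^{(\lceil s/b\rceil+1)}$. Then $\Past_s(h)=0$, while $h$ errs at $b$ times of the form $s+1+\alpha$ with $\alpha\le2b-2$. Thus $\Fut_s(h)\ge bf(2b-2)$. At least half of all times $s$ qualify.

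For~(ii), let the domain consist of pairs of positive integers, and call the set of pairs with a given first coordinate a \emph{row}. Let $\xH$ consist of the indicators of the empty set, of the rows, and of the rows with one point deleted. One mistake identifies the row and a second identifies the deleted point, so the dimension is at most 2. The stream presents $(\lceil t/b\rceil,t)$ with label 0 at time $t$, where $b$ is chosen below. Set $\beta(\ell)=nF_\ell/F_T$. Since $f$ is nonincreasing, $F_{2\ell}\le2F_\ell$ for all $\ell$, and $F_\ell\ge(\ell/T)F_T$ for $\ell\le T$.

Suppose first that $\beta(\Delta)\ge1/8$, and take $b=\Delta$. The learner outputs the row after the highest row in its sample, or row 1 if the sample is empty. At each retraining time, the sample meets the row just completed with probability at least $1-e^{-1/8}$. In that event the new model errs throughout the next period. Thus $\Reg\ge1-e^{-1/8}$.

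Otherwise, let $b$ be the least number of the form $2^j\Delta$ with $\beta(b)\ge1/8$. Then $\Delta$ divides $b/2$, and
\[
b<T/4,\qquad\beta(b)<1/4,\qquad\beta(b/2)\ge1/16.
\]
If the highest row in its sample contains exactly one sampled point, the learner outputs that row with the point deleted. In all other cases it outputs the empty set.

Consider a row presented during $(ib,(i+1)b]\subseteq[T/2,T]$, and a time $t$ in the second half of this interval. The model in service was trained at a time $k=ib+\ell$ with $b/2\le\ell<b$. At that time each slot held a point of this row with probability $\zeta=F_\ell/F_k$. Since $F_T/2\le F_k\le F_T$, we have $1/16\le n\zeta\le1/2$. Exactly one slot held such a point with probability at least $n\zeta(1-n\zeta)\ge1/32$, and in that event the model errs at time $t$.

There are at least $\lfloor T/(2b)\rfloor-1\ge T/(6b)$ such rows, so their second halves contain at least $T/12$ times. Hence $\Reg\ge1/384$.\qed

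\end{document}
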